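# Zeros of the Unbiased Estimator of the Characteristic Polynomial of a Large Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment methods recover the eigenvalues of a covariance matrix as the roots of a polynomial with estimated coefficients. They are well understood when the degree stays fixed. This paper treats the full problem: the polynomial is the characteristic polynomial itself, all of its coefficients are estimated without bias, and its degree is proportional to the sample size.

We prove that the zeros of this estimator converge almost surely to an explicit distribution with a density in the complex plane. The population spectrum is arbitrary, no separability is required, and the data need not be Gaussian. The zeros are never consistent, but those in each component of the limiting domain reproduce the moments of the population eigenvalues lying there. For Gaussian data, every unbiased estimator of the characteristic polynomial has exponentially large relative variance in this domain. The same proof establishes the semicircle-to-circle heat flow conjecture of Hall and Ho, for deformed Wigner matrices whose entries have a bounded density.

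## I. Introduction

When the dimension $N$ of the observations is comparable to their number $M$, the sample eigenvalues are poor estimates of the population eigenvalues. Correcting them is a basic task in array processing and in multivariate statistics.

Consider the model
$$
\mathbf Y_N=\mathbf R_N^{1/2}\mathbf X_N,\qquad \hat{\mathbf R}_N=\frac1M\mathbf Y_N\mathbf Y_N^H ,
$$
where $\mathbf X_N$ is $N\times M$ with i.i.d. entries and $\mathbf R_N$ is unknown. Suppose first that $\mathbf R_N$ has a fixed number $L$ of distinct eigenvalues. Mestre [2] estimates them under a separability condition, which asks that the limiting sample spectrum have $L$ clusters. Yao, Kammoun and Najim [1] remove this condition by a moment method (see also [3], [4]). They obtain the eigenvalues as the roots of a polynomial of degree $L$, whose coefficients come from a Hankel system or from the Newton–Girard formulas. For general spectra, later estimators fit a positive measure to the data [5], [6] or invert the limiting equation [7].

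It is natural to ask what the polynomial method returns when nothing is assumed about multiplicities. The target is then $\det(w-\mathbf R_N)$. For $N\le M$ it has an exactly unbiased estimator,
$$
\hat P_N(w)=\sum_{k=0}^N(-1)^k\,\frac{M^k(M-k)!}{M!}\;e_k(\hat{\mathbf R}_N)\,w^{N-k},\tag{1}
$$
where $e_k$ is the $k$-th elementary symmetric function of the eigenvalues. For Gaussian data it has minimum variance. In the language of [8], it is the finite free deconvolution of $\det(w-\hat{\mathbf R}_N)$ by a Laguerre polynomial.

The limiting sample spectrum alone does not determine where the zeros of $\hat P_N$ lie. The polynomial $\mathbb E\det(w-\hat{\mathbf R}_N)$ has the same limiting zero distribution as $\det(w-\hat{\mathbf R}_N)$ [9], yet the operation (1) maps it exactly to $\det(w-\mathbf R_N)$. The answer therefore depends on the fluctuations of the sample eigenvalues.

The closest earlier work concerns the additive analogue. Hall and Ho [10] conjectured that the heat operator turns the zeros of the characteristic polynomial of a GUE matrix from semicircular to uniform on the disc. They supported this with an identity for second moments. Hall, Ho, Jalowy and Kabluchko [11] proved results of this kind for polynomials with independent coefficients. We know of no proof for Hermitian random matrices, and of no earlier description of the zeros of (1). The difficulty is to exclude exponential cancellation in an oscillatory integral.

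This paper makes three contributions. It finds the limiting distribution of the zeros of $\hat P_N$. It shows that the boundary of their domain is the threshold for unbiased estimation of $\det(w-\mathbf R_N)$. It also proves the conjecture just described, in a more general form.

The proof deletes the eigenvalues in a short interval. This creates a nondegenerate saddle point and removes the cancellation. Partial fractions and a small ball inequality then show that the deletion costs almost nothing. Passing from one large minor to the whole polynomial by exposing columns is an idea from the work of Tao and Vu on permanents [12].

Section II gives the assumptions and the background. Section III contains the main theorem and its proof, and Section IV studies the size of the error. Section V gives an example and treats the heat flow. Section VI discusses the scope of the results. Three lemmas are proved in the appendices.

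## II. Main assumptions and general background

### A. Notations

Matrices and vectors are in boldface, and $F^{\mathbf Z}$ is the spectral distribution of a Hermitian matrix $\mathbf Z$. The upper half-plane is $\mathbb C^+$ and the Hilbert–Schmidt norm is $\|\cdot\|_{HS}$. For a finite measure $\nu$ on $\mathbb R$, we write
$$
U_\nu(z)=\int\log|z-x|\,\nu(dx),\qquad G_\nu(z)=\int\frac{\nu(dx)}{z-x}.
$$
Zeros are counted with multiplicity. The letter $C$ denotes constants that may change from line to line.

### B. Main assumptions

**Assumption 1.** $\mathbf R_N$ is Hermitian, its eigenvalues lie in a fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$, and $F^{\mathbf R_N}$ converges weakly to a distribution $H$.

**Assumption 2.** $N=N(M)$ and $N/M\to c\in(0,1)$.

**Assumption 3.** The entries of $\mathbf X_N$ come from an infinite i.i.d. array with $\mathbb EX_{11}=0$, $\mathbb E|X_{11}|^2=1$ and $\mathbb E|X_{11}|^4<\infty$. One of the following holds:

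- $X_{11}$ is real with a bounded density, and $\mathbf R_N$ is real;
- the real and imaginary parts of $X_{11}$ are independent and have bounded densities.

### C. Background on the limiting spectrum and on the estimator

Let $\underline{\hat{\mathbf R}}_N=M^{-1}\mathbf Y_N^H\mathbf Y_N$.

**Theorem 1** ([13], [14], [15]). *Under Assumptions 1–3, almost surely, $\|\hat{\mathbf R}_N\|$ is bounded and $F^{\underline{\hat{\mathbf R}}_N}\to\underline F=(1-c)\delta_0+cF$. Here $F$ is the limit of $F^{\hat{\mathbf R}_N}$, and its support lies in $[\rho_-(1-\sqrt c)^2,\rho_+(1+\sqrt c)^2]$. The function $G=G_{\underline F}$ satisfies*
$$
z=\frac1{G(z)}+c\int\frac{\rho\,H(d\rho)}{1-\rho G(z)},\qquad z\in\mathbb C^+,\tag{2}
$$
*and extends continuously from $\mathbb C^+$ to $(0,\infty)$. On $(0,\infty)$ the measure $\underline F$ has a continuous density $f$, which is analytic on $O=\{f>0\}$.*

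With $U=U_{\underline F}$, we thus have $G(x)=U'(x)-\mathbf i\pi f(x)$ for $x>0$. In the notation of [1], $G=-\underline m$. Define
$$
\kappa(w)=c\int\frac{\rho^2\,H(d\rho)}{|w-\rho|^2},\qquad D=\{w\in\mathbb C:\kappa(w)>1\}.
$$

**Lemma 1.**

1. *On $(0,\infty)$, $U'$ is positive and strictly decreasing. On $O$, $U''<0$.*
2. *$f\le 1/(\pi\rho_-(1-\sqrt c))$.*
3. *$D=\{1/(U'(x)+\mathbf i\tau):\ x\in O,\ |\tau|<\pi f(x)\}$.*

The proof is in Appendix A. Next, let $\mathsf D$ be the mixed discriminant, that is, the symmetric multilinear form with $\mathsf D(\mathbf B,\dots,\mathbf B)=\det\mathbf B$. Let $\mathbf y_j$ be the columns of $\mathbf Y_N$.

**Lemma 2.** *Let $N\le M$. Then $\hat P_N(w)$ is the average of $\mathsf D(w-\mathbf y_{j_1}\mathbf y_{j_1}^H,\dots,w-\mathbf y_{j_N}\mathbf y_{j_N}^H)$ over all tuples of distinct indices. In particular $\mathbb E\hat P_N(w)=\det(w-\mathbf R_N)$. Moreover, for $\Re s>0$,*
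$$
\int_0^\infty\det(x-\underline{\hat{\mathbf R}}_N)\,e^{-Msx}\,dx=\frac{M!\,s^N}{(Ms)^{M+1}}\,\hat P_N(1/s).\tag{3}
$$

*Proof.* We have $e_k(\hat{\mathbf R}_N)=\binom Nk\mathsf D(\hat{\mathbf R}_N,\dots,\hat{\mathbf R}_N,\mathbf I,\dots,\mathbf I)$, with $k$ copies of $\hat{\mathbf R}_N$. Expand each copy as $M^{-1}\sum_j\mathbf y_j\mathbf y_j^H$. Terms with a repeated index vanish because $\mathbf y_j\mathbf y_j^H$ has rank one, and $M!/(M-k)!$ terms remain. This gives the first claim. Independence and multilinearity give the second. For (3), integrate $\det(x-\underline{\hat{\mathbf R}}_N)=\sum_k(-1)^ke_k(\hat{\mathbf R}_N)x^{M-k}$ term by term. ∎

## III. Estimation of the eigenvalues by the zeros of $\hat P_N$

Let $\hat w_1,\dots,\hat w_N$ be the zeros of $\hat P_N$. The main result is the following.

**Theorem 2.** *Under Assumptions 1–3, almost surely,*
$$
\frac1N\sum_{i=1}^N\delta_{\hat w_i}\longrightarrow\beta\quad\text{weakly},
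$$
*where $\beta$ is the law of*
$$
\frac1{\Re G(\lambda)+\mathbf i\,\xi\,\Im G(\lambda)},\qquad\lambda\sim F,\quad\xi\text{ uniform on }[-1,1]\text{ and independent of }\lambda .
$$
*The measure $\beta$ is carried by $D$, where it has the density*
$$
\frac1{2\pi c\,|w|^4\,|U''(x)|},\qquad x\in O\text{ being defined by }U'(x)=\Re(1/w).
$$

**Remark 1.** The proportion of real zeros tends to zero. Hence the zeros are inconsistent for every $H$ and every $c\in(0,1)$.

**Remark 2.** The change of variable $w=-1/\underline m(z)$, on which [1] and [2] rest, sends the two sides of the sample spectrum to the boundary of $D$. The theorem says that the zeros fill the region inside this boundary.

Although they leave the real line, the zeros retain the population moments, cluster by cluster.

**Corollary 1.** *The set $\overline D$ is compact and contains $\operatorname{supp}H$. Its components correspond bijectively to those of $\operatorname{supp}F$. For every $\varphi$ holomorphic near $\overline D$,*
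$$
\int\varphi\,d\beta=\int\varphi\,dH.\tag{4}
$$
*Consequently, if $\mathcal V$ is a bounded open set whose boundary does not meet $\overline D$, then for each $p\ge0$,*
$$
\frac1N\sum_{\hat w_i\in\mathcal V}\hat w_i^{\,p}\xrightarrow{a.s.}\int_{\mathcal V\cap\mathbb R}\rho^p\,H(d\rho).
$$

Suppose, for instance, that $H=\sum_{\ell\le L}c_\ell\delta_{\rho_\ell}$ and that the separability condition holds. Then $\overline D$ has $L$ components, and by (4) each contains one $\rho_\ell$. The proportion of zeros near that component tends to $c_\ell$, and their mean tends to $\rho_\ell$.

*Proof of Theorem 2.* We work in a setting that also covers Section V. Let $(J,\psi)$ be either $((0,\infty),0)$ or $(\mathbb R,x^2/(2t))$ with $\Re t>0$. For a polynomial $q$, put
$$
\mathcal L_nq(s)=\int_Jq(x)\,e^{-n(sx+\psi(x))}dx .
$$
Let $\mu$ be a compactly supported probability measure with a continuous density $f$ on $J$, analytic on $O=\{x\in J:f(x)>0\}$. Assume that
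$$
h=U_\mu-\Re\psi\ \text{ is concave on }J,\qquad h''<0\ \text{ on }O.\tag{5}
$$
The map
$$
s(x,\tau)=U_\mu'(x)-\psi'(x)+\mathbf i\tau,\qquad x\in O,\quad|\tau|<\pi f(x),
$$
is then a diffeomorphism onto an open set $\mathcal D$, with Jacobian $|h''(x)|$. When $J=(0,\infty)$, we also assume $\Re s>0$ on $\mathcal D$. For $s=s(x,\tau)$ we have $\Re s=h'(x)$, so
$$
V(s):=\max_{u\in J}\,\big(h(u)-u\,\Re s\big)=h(x)-x\,\Re s .
$$

Consider monic polynomials $q_n$ of degree at most $n$, with real zeros in a fixed bounded interval. We say that they have *profile* $\nu$ if $n^{-1}\sum_{q_n(\lambda)=0}\delta_\lambda\to\nu$ weakly. In that case $n^{-1}\log|q_n|\to U_\nu$ locally uniformly off the real line. Truncating the logarithm from below also gives
$$
\limsup_n\,n^{-1}\log|q_n(z_n)|\le U_\nu(z)\qquad\text{whenever }z_n\to z\in\mathbb C.\tag{6}
$$

For Theorem 2 we take $n=M$, $J=(0,\infty)$, $\psi=0$, $\mu=\underline F$ and $\chi_n(x)=\det(x-\underline{\hat{\mathbf R}}_N)$. The hypotheses hold by Lemma 1, and $\chi_n$ almost surely has profile $\mu$.

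Two lemmas are needed. They are proved in Appendices B and C.

**Lemma 3.** *Let $s=s(x_0,\tau)\in\mathcal D$ with $\tau\ne0$, and let $I=[x_0-g,x_0+g]$. If $g>0$ is small enough, then every sequence $q_n$ with profile $\mu|_{\mathbb R\setminus I}$ satisfies*
$$
\liminf_n\,n^{-1}\log|\mathcal L_nq_n(s)|\ge V(s).
$$

Let $\Pi$ be a complex polynomial in $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k\in\mathbb R^d$, of degree at most two in each vector. The array of derivatives $\nabla_1^2\cdots\nabla_k^2\Pi$ is constant. Let $[\Pi]$ be its Euclidean norm.

**Lemma 4.** *Suppose that the $kd$ coordinates of the $\boldsymbol\xi_j$ are independent and centered, with variances at most one and densities at most $B$. Let $\alpha=1/32$. Then*
$$
\mathbb E|\Pi|^{-\alpha}\le C^k[\Pi]^{-\alpha},
$$
*where $C$ depends only on $B$.*

The proof of the theorem has five steps.

*1) Upper bound.* For some $C\ge1$ we have $|\chi_n(x)|\le(|x|+C)^n$. This makes the tails of the integral negligible, and it shows that
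$$
u_n=n^{-1}\log|\mathcal L_n\chi_n|
$$
is locally uniformly bounded above on $\mathcal D$. Applying (6) on bounded intervals gives, almost surely,
$$
\limsup_n u_n(s)\le V(s)\qquad\text{for all }s\in\mathcal D.\tag{7}
$$

*2) Setting aside $o(n)$ observations.* Let $\mathbf S=M^{-1}\sum_{j\le M-k}\mathbf y_j\mathbf y_j^H$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. We claim that there are a constant $C_0$ and deterministic integers $k=k_n\ge1$, with $k_n=o(n)$, such that almost surely, for all large $n$,
$$
\lambda_{i+k}-\lambda_i\ge\frac k{C_0n}\qquad\text{for all }i.\tag{8}
$$

First take $k=\lfloor n/j\rfloor$ with $j$ large and fixed. Then $\mathbf S$ is a rescaled sample covariance matrix with limiting ratio $c/(1-1/j)$. By Theorem 1 and Lemma 1(2), the measure $n^{-1}\sum_i\delta_{\lambda_i}$ converges almost surely to a limit with density at most $C_1$, where $C_1$ does not depend on $j$. The distribution functions converge uniformly. Thus every interval of length $k/(2C_1n)$ contains at most $k/2+o(n)\le k$ eigenvalues, and (8) holds eventually with $C_0=2C_1$.

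Now choose increasing integers $n_j\ge j$ such that, for this value of $j$, the probability that (8) fails for some $n\ge n_j$ is at most $2^{-j}$. Put $k_n=\lfloor n/j\rfloor$ for $n_j\le n<n_{j+1}$. The claim follows from the Borel–Cantelli lemma.

Set $q_n(x)=x^{M-N}\det(x-\mathbf S)$. The matrix $\hat{\mathbf R}_N-\mathbf S$ is nonnegative and has rank $o(n)$. So $q_n$ almost surely has profile $\mu$.

*3) One minor is large.* Fix $s=s(x_0,\tau)\in\mathcal D$ with $\tau\neq0$. For a set $K$ of $k$ indices, define
$$
a_K=\mathcal L_n\Big[\frac{q_n(x)}{\prod_{i\in K}(x-\lambda_i)}\Big](s).
$$
We show that, almost surely,
$$
\liminf_n\,n^{-1}\log\max_K|a_K|\ge V(s).\tag{9}
$$

Take $I$ as in Lemma 3 and let $\theta=\mu(I)>0$. Let $m$ be the number of eigenvalues of $\mathbf S$ in $I$, and let $p=\lfloor m/k\rfloor$. Choose $pk$ consecutive eigenvalues in $I$. Divide their indices into classes $K_1,\dots,K_k$ according to the residue modulo $k$. By (8), the $p$ eigenvalues of a class are spaced by at least $\delta=k/(C_0n)$. Hence
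$$
\prod_{i\in K_j}\frac1{x-\lambda_i}=\sum_{i\in K_j}\frac{b_i}{x-\lambda_i},
$$
with
$$
\sum_{i\in K_j}|b_i|\le\sum_{u=0}^{p-1}\frac{\delta^{-(p-1)}}{u!\,(p-1-u)!}\le\Big(\frac{2e}{\delta(p-1)}\Big)^{p-1}.
$$

Let $\tilde q_n$ be $q_n$ with the $pk$ chosen zeros removed. Multiply the $k$ expansions together, then multiply by $q_n$ and apply $\mathcal L_n$. With $m'=k(p-1)$, this gives
$$
|\mathcal L_n\tilde q_n(s)|\le\Big(\frac{2eC_0n}{m'}\Big)^{m'}\max_K|a_K|.
$$
Since $k=o(n)$, we have $m'/n\to\theta$, and $\tilde q_n$ has profile $\mu|_{\mathbb R\setminus I}$. By Lemma 3, the left side of (9) is at least $V(s)-\theta\log(2eC_0/\theta)$. Letting $g\to0$ proves (9).

*4) Restoring the observations.* Condition on the first $M-k$ columns, and let $\mathbf Z$ be the $N\times k$ matrix of the remaining $\mathbf y_j$. Then
$$
\chi_n(x)=q_n(x)\det\big(\mathbf I_k-M^{-1}\mathbf Z^H(x-\mathbf S)^{-1}\mathbf Z\big).
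$$
Thus $\Pi=\mathcal L_n\chi_n(s)$ is a polynomial in the real coordinates of the last $k$ columns of $\mathbf X_N$, of degree at most two in each column. Let $\mathbf U_K$ be the matrix of orthonormal eigenvectors of $\mathbf S$ indexed by $K$, taken real in the real case. By the Cauchy–Binet formula, the part of $\Pi$ of degree $2k$ is
$$
(-1/n)^k\sum_Ka_K\,|\det(\mathbf U_K^H\mathbf Z)|^2.\tag{10}
$$

Fix $K$ and substitute $\mathbf Z=\mathbf U_K\boldsymbol\Xi$, where $\boldsymbol\Xi$ is a real $k\times k$ matrix. In terms of the columns of $\mathbf X_N$, this is a real linear substitution of norm at most $\rho_-^{-1/2}$. It therefore multiplies $[\Pi]$ by at most $\rho_-^{-k}$. It turns (10) into $(-1/n)^ka_K(\det\boldsymbol\Xi)^2$.

We have $[(\det\boldsymbol\Xi)^2]\ge k!$. Indeed, fix two permutations $\sigma,\sigma'$ and consider the monomial $\prod_j\Xi_{\sigma(j),j}\,\Xi_{\sigma'(j),j}$. Its bipartite multigraph determines the cycle type of $\sigma^{-1}\sigma'$. So all its occurrences in $(\det\boldsymbol\Xi)^2$ have the same sign, and the corresponding derivative is a nonzero integer. The $(k!)^2$ pairs $(\sigma,\sigma')$ give distinct entries of the array. Consequently
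$$
[\Pi]\ge\rho_-^k\,\frac{k!}{n^k}\,\max_K|a_K|=e^{-o(n)}\max_K|a_K| ,
$$
because $k\log(en/k)=o(n)$.

For $\varepsilon>0$, Lemma 4 bounds the conditional probability of $|\Pi|<e^{-\varepsilon n}[\Pi]$ by $C^ke^{-\alpha\varepsilon n}$. This is summable. Together with (7) and (9), it gives, for each $s=s(x_0,\tau)\in\mathcal D$ with $\tau\ne0$,
$$
u_n(s)\xrightarrow{a.s.}V(s).\tag{11}
$$

*5) Passing to the zeros.* By Fubini's theorem, almost surely $u_n\to V$ almost everywhere on $\mathcal D$. On a connected open set, subharmonic functions that are locally uniformly bounded above either tend locally uniformly to $-\infty$ or have a subsequence converging in $L^1_{\rm loc}$ [16, Th. 4.1.9]. Applying this to every subsequence shows that $u_n\to V$ in $L^1_{\rm loc}(\mathcal D)$.

The measure $\Delta u_n/(2\pi)$ is $1/n$ times the counting measure of the zeros of $\mathcal L_n\chi_n$. It therefore converges vaguely on $\mathcal D$ to $\Delta V/(2\pi)$. The function $V$ depends only on $\Re s$, and its derivative in $\Re s$ is $-x$. So $\Delta V=1/|h''(x)|$. In other words, the limit is the image under $s(x,\tau)$ of
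$$
\frac1{2\pi}\,\mathbf 1_{\{x\in O,\ |\tau|<\pi f(x)\}}\,dx\,d\tau,\tag{12}
$$
whose total mass is $\mu(O)$.

In the present case $\mu(O)=c$. By (3), the zeros of $\mathcal L_n\chi_n$ in $\mathcal D$ are the points $1/\hat w_i$ that lie in $\mathcal D$. There are only $N=(c+o(1))n$ points $\hat w_i$ in all. Hence only $o(n)$ of them escape, and the convergence is weak. Dividing (12) by $c$ and applying $w=1/s$ gives $\beta$ and its density. ∎

*Proof of Corollary 1.* By Lemma 1,
$$
\overline{\mathcal D}=\{U'(x)+\mathbf i\tau:\ x\in\operatorname{supp}F,\ |\tau|\le\pi f(x)\}.
$$
This is a compact subset of the open right half-plane. It is a union of vertical segments over a homeomorphic image of $\operatorname{supp}F$. This proves the statement about components. It also shows that $\overline D$ is compact, avoids $0$, and has connected complement.

Near a real point outside $\overline D$ we have $\kappa\le1$. There $H([x-\eta,x+\eta])\le C\eta^2$ for small $\eta$, so $H$ vanishes near that point. Hence $\operatorname{supp}H\subset\overline D$.

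Let $p\ge2$. The function $1/G$ is holomorphic off $\operatorname{supp}F$. Collapsing a large counterclockwise contour onto the support gives
$$
\frac1{2\pi\mathbf i}\oint\frac{G(z)^{1-p}}{1-p}\,dz=\frac1{2\pi}\int_O\int_{-\pi f(x)}^{\pi f(x)}(U'(x)+\mathbf i\tau)^{-p}\,d\tau\,dx=c\int w^p\,d\beta .
$$
The left side is the moment formula of [1]. To evaluate it, put $w=1/G(z)$, so that $z=w+cw\int\rho(w-\rho)^{-1}dH$ by (2). Integration by parts gives $(2\pi\mathbf i)^{-1}\oint z\,w^{p-2}dw=c\int\rho^p\,dH$.

Runge's theorem applied to $\varphi(w)/w^2$ now gives (4). The last assertion follows from Theorem 2 and from (4) with $\varphi=w^p\mathbf 1_{\mathcal V}$. ∎

## IV. Fluctuations of the estimator

We now compare $\hat P_N(w)$ with its mean. For $\sigma\in\mathbb R$ and $r\ge\sigma^2$, put
$$
\tilde\kappa(\sigma,r)=c\int\frac{\rho^2r}{1-2\rho\sigma+\rho^2r}\,H(d\rho),
$$
so that $\kappa(1/s)=\tilde\kappa(\Re s,|s|^2)$.

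**Theorem 3.** *Let Assumptions 1–3 hold and let $w\notin\mathbb R$.*

1. *Suppose $\kappa(w)>1$. Let $\sigma=\Re(1/w)$, and let $x\in O$ satisfy $U'(x)=\sigma$. Then*
$$
\frac1N\log\Big|\frac{\hat P_N(w)}{\det(w-\mathbf R_N)}\Big|\xrightarrow{a.s.}\mathcal E(w):=\frac1{2c}\int_{|w|^{-2}}^{|G(x)|^2}\big(\tilde\kappa(\sigma,r)-1\big)\frac{dr}r>0 .
$$
*For real or circular complex Gaussian data, every estimator of $\det(w-\mathbf R_N)$ that is unbiased for all positive definite $\mathbf R_N$ has variance at least $e^{2N(\mathcal E(w)-o(1))}|\det(w-\mathbf R_N)|^2$.*

2. *Suppose $\kappa(w)<1$ and the data are circular complex Gaussian. Then*
$$
\frac{\operatorname{Var}\hat P_N(w)}{|\det(w-\mathbf R_N)|^2}\longrightarrow\frac{\kappa(w)}{1-\kappa(w)} .
$$

*Proof.* For the first part, define
$$
\Lambda(r)=\frac c2\int\log(1-2\rho\sigma+\rho^2r)\,dH-\frac12\log r ,
$$
so that $\Lambda'(r)=(\tilde\kappa(\sigma,r)-1)/(2r)$. On $\mathbb C^+$,
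$$
U(z)=\Re(zG)-1-\log|G|+c\int\log|1-\rho G|\,dH .
$$
Indeed, by (2) both sides are real parts of primitives of $G$, and their difference vanishes at infinity. Letting $z\to x$ gives $V(1/w)=\Lambda(|G(x)|^2)-1$. By (3), (11) and Stirling's formula,
$$
M^{-1}\log|\hat P_N(w)|\xrightarrow{a.s.}\Lambda(|G(x)|^2)-(1-c)\log|w|.
$$
On the other hand,
$$
M^{-1}\log|\det(w-\mathbf R_N)|\to\Lambda(|w|^{-2})-(1-c)\log|w|.
$$
Subtracting gives the limit, which is positive by Lemma 1(3).

In the Gaussian model $\hat{\mathbf R}_N$ is a complete sufficient statistic. By the Lehmann–Scheffé theorem, $\hat P_N(w)$ has the smallest variance among unbiased estimators. The variance bound follows.

For the second part, unitary invariance lets us take $\mathbf R_N=\operatorname{diag}(\rho_1,\dots,\rho_N)$. Let $\mathbf E_j=\mathbf x_j\mathbf x_j^H-\mathbf I$, where $\mathbf x_j$ is the $j$-th column of $\mathbf X_N$. Expanding the representation in Lemma 2 around $w-\mathbf R_N$ gives
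$$
\frac{\hat P_N(w)}{\det(w-\mathbf R_N)}=\sum_{k=0}^N\frac{(-1)^k}{\binom Mk}\sum_{|K|=|K'|=k}\ \prod_{i\in K}\frac{\rho_i}{w-\rho_i}\ \mathsf D\big((\mathbf E_j)_{KK}:j\in K'\big),
$$
where $K\subset\{1,\dots,N\}$ and $K'\subset\{1,\dots,M\}$.

The entries of each $\mathbf E_j$ are centered and orthonormal in $L^2$. Each mixed discriminant above is $1/k!$ times a signed sum of $(k!)^2$ distinct products of such entries. These mixed discriminants are therefore orthonormal. With $\phi_i=\rho_i^2/|w-\rho_i|^2$, the relative variance equals
$$
\sum_{k=1}^N\binom Mk^{-1}e_k(\phi_1,\dots,\phi_N).
$$
The $k$-th term tends to $\kappa(w)^k$. By Maclaurin's inequality it is at most $(M^{-1}\sum_i\phi_i)^k$, and $M^{-1}\sum_i\phi_i\to\kappa(w)<1$. Dominated convergence concludes the proof. ∎

## V. An example and the heat flow

### A. White population

Let $H=\delta_1$. On the support of $F$, equation (2) gives $U'(x)=\frac12+\frac{1-c}{2x}$. Hence $\beta$ has density
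$$
\frac{1-c}{\pi c\,(1-|w-1|^2)^2}\qquad\text{on }\{|w-1|<\sqrt c\}.
$$
Up to the shift by one, this is the limiting eigenvalue distribution of an $N\times N$ block of an $M\times M$ Haar unitary matrix [17].

### B. The additive model

Let $\mathbf W_N=\mathbf A_N+N^{-1/2}\mathbf H_N$. Here $\mathbf H_N$ is the $N\times N$ corner of an infinite Hermitian array with independent entries on and above the diagonal. The entries above the diagonal are i.i.d. with a law as in Assumption 3. The diagonal entries are i.i.d., centered and of finite variance. The matrices $\mathbf A_N$ are deterministic and Hermitian, real in the real case, and bounded in norm, with $F^{\mathbf A_N}\to\nu$.

We use the following facts [15], [18], [19]. Almost surely $\|\mathbf W_N\|$ is bounded and $F^{\mathbf W_N}\to\mu$, the free convolution of $\nu$ with the standard semicircle law. One has $G_\mu(z)=G_\nu(z-G_\mu(z))$, and $G_\mu$ extends continuously to $\mathbb R$. The density of $\mu$ is continuous, and analytic where it is positive. Finally, a free convolution with a semicircle law of variance $v$ has density at most $1/(\pi\sqrt v)$.

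**Theorem 4.** *Let $t\in\mathbb C$ with $|t-1|<1$. Almost surely, the empirical distribution of the zeros of*
$$
\exp\Big(\frac t{2N}\frac{d^2}{dw^2}\Big)\det(w-\mathbf W_N)
$$
*converges weakly to the law of*
$$
\lambda-t\big(\Re G_\mu(\lambda)+\mathbf i\,\xi\,\Im G_\mu(\lambda)\big),
$$
*where $\lambda\sim\mu$ and $\xi$ is independent of $\lambda$ and uniform on $[-1,1]$.*

**Remark 3.** For $\mathbf A_N=0$, the limit is the law of $(2-t)u+\mathbf itv$ with $(u,v)$ uniform on the unit disc. For GUE matrices and $t=1$, this is the semicircle-to-circle conjecture of [10].

*Proof.* Take $n=N$, $J=\mathbb R$, $\psi=x^2/(2t)$ and $\chi_n(x)=\det(x-\mathbf W_N)$. By the Gaussian integral for the heat operator, the polynomial in the theorem equals
$$
\sqrt{N/(2\pi t)}\;e^{-Nw^2/(2t)}\;\mathcal L_n\chi_n(-w/t).
$$

We check (5). For $z\in\mathbb C^+$ let $\omega=z-G_\mu(z)$. Then
$$
\Im z=\Im\omega\,\Big(1-\int\frac{\nu(du)}{|\omega-u|^2}\Big),
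$$
so $|G_\nu'(\omega)|<1$. Hence $G_\mu'=G_\nu'(\omega)/(1+G_\nu'(\omega))$ has real part less than $1/2$. It follows that $U_\mu''\le1/2$ in the sense of distributions. Since $|t-1|<1$ means $\Re(1/t)>1/2$, condition (5) holds.

Steps 1, 3 and 5 of the proof of Theorem 2 are unchanged. In Step 2, let $\mathbf S$ be the principal submatrix of $\mathbf W_N$ of order $N-k$, and let $q_n=\det(x-\mathbf S)$. Let $\mathbf A'$ be the corresponding submatrix of $\mathbf A_N$. For $k=\lfloor n/j\rfloor$, consider the Lévy distance between $F^{\mathbf S}$ and the free convolution of $F^{\mathbf A'}$ with a semicircle law of variance $1-1/j$. It tends to zero almost surely. This follows from the quoted limit theorem along subsequences and from the concentration of spectral distributions. The density bound then gives (8) as before. For $k=o(n)$, interlacing shows that $q_n$ has profile $\mu$.

In Step 4, condition on both diagonal blocks of $\mathbf W_N$, and let $\mathbf Z$ be the $(N-k)\times k$ off-diagonal block of $\mathbf H_N$. Each column of $\mathbf Z$ enters one row and one column of $\mathbf W_N$. So $\Pi$ has degree at most two in each column. The Schur complement formula shows that its part of degree $2k$ is again (10). The rest of Step 4 applies with $\rho_-=1$.

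Finally, (12) has mass $\mu(O)=1$, which accounts for all $N$ zeros. The substitution $w=-t\,s(x,\tau)=x-t(U_\mu'(x)+\mathbf i\tau)$ gives the stated law. ∎

## VI. Discussion

The polynomial method is consistent at fixed degree [1]. At full degree, even with unbiased coefficients of minimum variance, it spreads the eigenvalues over a two-dimensional domain. Separability then has a geometric meaning: each component of the closed domain contains a single population eigenvalue, which is the center of mass of the zeros there.

The results have several limits. The bounded density in Assumption 3 is used only in Lemma 4, but it excludes discrete entries such as digital constellations. We describe the bulk of the zeros and do not rule out $o(N)$ outliers. The condition $c<1$ is used for the concavity of $U$, and (1) is undefined for $N>M$. The polynomial obtained by inserting $N$ asymptotic moment estimates into the Newton–Girard formulas differs from (1) and is not covered. Theorem 4 concerns Hermitian initial matrices, and does not address the other cases conjectured in [10].

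## Appendix A. Proof of Lemma 1

Write $\langle\cdot\rangle$ for integration against $H$, and set $\vartheta=\rho G/(1-\rho G)$ and $v=zG$. Equation (2), its imaginary part and its derivative give
$$
v=1+c\langle\vartheta\rangle,\qquad\Im z=-\frac{\Im G}{|G|^2}\big(1-c\langle|\vartheta|^2\rangle\big),\qquad z^2G'\,\big(1-c\langle\vartheta^2\rangle\big)=-v^2 .
$$
Thus $c\langle|\vartheta|^2\rangle<1$ on $\mathbb C^+$. The three identities persist on $O$, where $c\langle|\vartheta|^2\rangle=1$.

*Part 1.* Use $\Re(\zeta^2)=|\zeta|^2-2(\Im\zeta)^2$, the identity $c\langle\Im(\bar v\vartheta)\rangle=\Im v$, and Jensen's inequality:
$$
\begin{aligned}
\Re\big[\bar v^2(1-c\langle\vartheta^2\rangle)\big]&=|v|^2\big(1-c\langle|\vartheta|^2\rangle\big)-2(\Im v)^2+2c\big\langle(\Im(\bar v\vartheta))^2\big\rangle\\
&\ge|v|^2\big(1-c\langle|\vartheta|^2\rangle\big)+2(c^{-1}-1)(\Im v)^2 .
\end{aligned}
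$$
The right side is positive on $\mathbb C^+$. It is also positive on $O$, where $\Im v\ne0$. So $\Re(z^2G')<0$ on both sets.

Letting $\Im z\downarrow0$ shows that $U''\le0$ as a distribution on $(0,\infty)$. Also $U''<0$ on $O$ and off $\operatorname{supp}F$, and these two sets form a dense open subset of $(0,\infty)$. Hence $U'$ is strictly decreasing. It tends to $+\infty$ at $0$ and to $0$ at infinity, so it maps $(0,\infty)$ onto itself.

*Part 2.* For $x\in O$, the imaginary and real parts of (2) give
$$
|G|^{-2}=c\langle\rho^2|1-\rho G|^{-2}\rangle,\qquad x=c\langle\rho\,|1-\rho G|^{-2}\rangle .
$$
Therefore $|G|^{-2}\ge\rho_-x\ge\rho_-^2(1-\sqrt c)^2$. Since $\pi f\le|G|$, the bound follows.

*Part 3.* If $\Re w\le0$, then $\kappa(w)\le c<1$. Now fix $\sigma>0$, and let $x>0$ satisfy $U'(x)=\sigma$. For $r>\sigma^2$, let $\phi=\rho^2r/(1-2\rho\sigma+\rho^2r)$. Then
$$
\tilde\kappa=c\langle\phi\rangle,\qquad r\,\partial_r\tilde\kappa=c\langle\phi-\phi^2\rangle .
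$$
If $\tilde\kappa\ge1$, then $\langle\phi^2\rangle\ge\langle\phi\rangle^2>\langle\phi\rangle$. Thus $\tilde\kappa$ is strictly decreasing in $r$ wherever it is at least one. By monotone convergence, its limit as $r\downarrow\sigma^2$ is $\tilde\kappa(\sigma,\sigma^2)$.

If $x\in O$, then $\tilde\kappa(\sigma,|G(x)|^2)=1$. So $\tilde\kappa(\sigma,r)>1$ exactly when $\sigma^2\le r<|G(x)|^2$. If $x\notin O$, then $G(x)=\sigma$, and Fatou's lemma gives $\tilde\kappa(\sigma,\sigma^2)\le1$. So $\tilde\kappa(\sigma,r)\le1$ for all $r$. This proves the description of $D$. ∎

## Appendix B. Proof of Lemma 3

By complex conjugation we may assume $-\pi f_0<\tau<0$, where $f_0=f(x_0)$. Put $z=x_0+g\zeta$ and $\nu=\mu|_{\mathbb R\setminus I}$. For $\Im\zeta\ge0$, define
$$
\Theta_g(\zeta)=\frac1g\Big[U_\nu(z)-\Re\big(sz+\psi(z)\big)-V(s)+\mu(I)\log g\Big].
$$

*The limit $g\to0$.* Since $f$ is analytic near $x_0$, the function $G_\mu$ extends holomorphically from above, with $G_\mu(x_0)=U_\mu'(x_0)-\mathbf i\pi f_0$. Uniformly for bounded $\zeta$,
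$$
U_\mu(z)-\Re\big(sz+\psi(z)\big)=V(s)+g(\pi f_0+\tau)\,\Im\zeta+O(g^2).
$$
Also,
$$
U_\mu(z)-U_\nu(z)=\mu(I)\log g+g\int_{-1}^1\log|\zeta-u|\,f(x_0+gu)\,du .
$$
Hence, uniformly on compact subsets of the closed upper half-plane,
$$
\Theta_g(\zeta)\to\Theta(\zeta)=(\pi f_0+\tau)\,\Im\zeta-f_0\int_{-1}^1\log|\zeta-u|\,du .
$$

On $\mathbb C^+$ we have $\Theta=\Re\Psi$, where
$$
\Psi'(\zeta)=f_0\log\frac{1-\zeta}{1+\zeta}-\mathbf i\tau .
$$
Let $\eta=\tan(-\tau/(2f_0))>0$. Then $\Psi'(\mathbf i\eta)=0$ and $\Psi''(\mathbf i\eta)=-2f_0/(1+\eta^2)<0$. On the line $\Im\zeta=\eta$, the function $\Theta$ is strictly decreasing in $|\Re\zeta|$. In the strip $0\le\Im\zeta\le\eta$, it tends uniformly to $-\infty$ as $|\Re\zeta|\to\infty$.

*The contour.* For real $z\in J$ with $|\zeta|\ge T>2$, the definition of $V$ gives, for small $g$,
$$
\Theta_g(\zeta)\le-\frac{\mu(I)}g\log(T-1)\le-f_0\log(T-1).
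$$
Fix $T$ so large that this bound is below $\Theta(\mathbf i\eta)-1$, and so are the values of $\Theta$ on the segments $[\pm T,\pm T+\mathbf i\eta]$. In the integral defining $\mathcal L_nq_n(s)$, replace the segment $\zeta\in[-T,T]$ by the polygonal line through $-T$, $-T+\mathbf i\eta$, $T+\mathbf i\eta$ and $T$.

Fix a small $r<\eta/4$ and $\gamma>0$ such that $\Re\Psi''\le-2\gamma$ on the disc $|\zeta-\mathbf i\eta|\le2r$. There is then an $\varepsilon>0$ such that, for all small $g$,
$$
\Theta_g\le\Theta(\mathbf i\eta)-3\varepsilon
$$
on the whole contour outside the central segment $(\mathbf i\eta-r,\mathbf i\eta+r)$.

*The limit $n\to\infty$.* Write the integrand as
$$
q_n(z)\,e^{-n(sz+\psi(z))}=e^{n(V(s)-\mu(I)\log g)}\;e^{ng\Psi_n(\zeta)} .
$$
The zeros of $q_n$ are real, so $\Psi_n$ can be chosen holomorphic on $\mathbb C^+$. For fixed $g$, $\Re\Psi_n\to\Theta_g$ locally uniformly there, together with all derivatives.

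Take $g$ small and then $n$ large. By Hurwitz's theorem, $\Psi_n'$ has a zero $\zeta_n$ as close to $\mathbf i\eta$ as we wish. Moreover $\Re\Psi_n''\le-\gamma$ on the disc, and $\Re\Psi_n(\zeta_n)\ge\Theta(\mathbf i\eta)-\varepsilon$. Replace the central segment by $[\zeta_n-r,\zeta_n+r]$ and two short links. By (6) and the tail bound $|q_n(x)|\le(|x|+C)^n$, everything except this new segment contributes $O(e^{ng(\Theta(\mathbf i\eta)-2\varepsilon)})$ to $\int e^{ng\Psi_n}d\zeta$.

On the new segment, $\Re\Psi_n(\zeta_n+u)\le\Re\Psi_n(\zeta_n)-\gamma u^2/2$, and $\Psi_n'''$ is bounded. Laplace's method shows that its contribution is
$$
e^{ng\Psi_n(\zeta_n)}\Big(\frac{2\pi}{-ng\,\Psi_n''(\zeta_n)}\Big)^{1/2}(1+o(1)),
$$
which dominates the rest. Therefore
$$
\liminf_n\frac1n\log|\mathcal L_nq_n(s)|\ge V(s)+\mu(I)\log\frac1g+g\big(\Theta(\mathbf i\eta)-\varepsilon\big).
$$
Since $\mu(I)\sim2f_0g$, the right side exceeds $V(s)$ for small $g$. ∎

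## Appendix C. Proof of Lemma 4

We use two known inequalities for independent real variables $\zeta_i$.

- If their densities are at most $B$ and $\sum_ia_i^2=1$, then $\sum_ia_i\zeta_i$ has density at most $\sqrt2B$ [20].
- Let $\mathcal Q(\zeta,\ell)$ be the largest probability that $\zeta$ lies in an interval of length $\ell$. If $0\le\ell_i\le\ell$, then
$$
\mathcal Q\Big(\sum_i\zeta_i,\ell\Big)\le C\ell\Big(\sum_i\ell_i^2\big(1-\mathcal Q(\zeta_i,\ell_i)\big)\Big)^{-1/2}.
$$
This is the Kolmogorov–Rogozin inequality [21].

*From scalars to vectors.* Let $0<a<1$, let $\mathbf g$ be a standard Gaussian vector, and let $m_a=\mathbb E|g_1|^{-a}$. For any vector $\mathbf v$ and linear map $\mathbf T$,
$$
\mathbb E|\langle\mathbf g,\mathbf v\rangle|^{-a}=m_a\|\mathbf v\|^{-a},\qquad\mathbb E\|\mathbf T\mathbf g\|^{-a}\le m_a\|\mathbf T\|_{HS}^{-a}.\tag{13}
$$
The second relation follows from the singular value decomposition and the convexity of $u^{-a/2}$.

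Suppose that $\mathbb E|Q|^{-a}\le C\|\nabla^2Q\|_{HS}^{-a}$ for all real quadratic polynomials $Q$. Applying this to $\langle\mathbf g,Q\rangle$ and using (13) extends it, with the same constant, to polynomials with values in a Euclidean space. The same holds for linear forms, with $\nabla Q$ in place of $\nabla^2Q$.

*One vector variable.* Let $Q$ be a real polynomial of degree two with Hessian $(h_{il})$ of Hilbert–Schmidt norm one. We prove that, for $0<\delta\le1/4$,
$$
\mathbb P(|Q|\le\delta)\le C\delta^{1/16}.\tag{14}
$$
Write $Q=\sum_iQ_i(\xi_i)+\sum_{i<l}h_{il}\xi_i\xi_l$, with $Q_i''=h_{ii}$. Let $v^2=\sum_{i<l}h_{il}^2$.

Suppose first that $v^2\ge\delta$. Split the coordinates into two groups $\boldsymbol\zeta,\boldsymbol\eta$ so that the block $\mathbf B$ of the Hessian linking them satisfies $\|\mathbf B\|_{HS}^2\ge v^2/2$. A random split achieves this on average. We use the decoupling of Costello, Tao and Vu [22]. With primes denoting independent copies, two applications of the Cauchy–Schwarz inequality give
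$$
\mathbb P(|Q|\le\delta)^4\le\mathbb P\big(|(\boldsymbol\zeta-\boldsymbol\zeta')^T\mathbf B(\boldsymbol\eta-\boldsymbol\eta')|\le4\delta\big).
$$
The density bound for linear forms and its vector version give
$$
\mathbb E\big|(\boldsymbol\zeta-\boldsymbol\zeta')^T\mathbf B(\boldsymbol\eta-\boldsymbol\eta')\big|^{-1/2}\le C\,\mathbb E\|\mathbf B(\boldsymbol\eta-\boldsymbol\eta')\|^{-1/2}\le C\|\mathbf B\|_{HS}^{-1/2}\le C\delta^{-1/4}.
$$
Markov's inequality yields (14).

Suppose now that $v^2<\delta$. Then $\sum_ih_{ii}^2\ge1/2$. By Chebyshev's inequality, the off-diagonal sum exceeds $\delta^{1/4}$ in modulus with probability at most $\delta^{1/2}$. It remains to bound $\mathcal Q(\sum_iQ_i(\xi_i),4\delta^{1/4})$. Since the densities are bounded,
$$
\mathcal Q(Q_i(\xi_i),\ell)\le C\sqrt{\ell/|h_{ii}|}.
$$
If some $|h_{ii}|\ge\delta^{1/8}$, conditioning on the other variables gives the bound $C\delta^{1/16}$. Otherwise take $\ell_i=c_0|h_{ii}|$, where $c_0\le1$ is a constant such that $\mathcal Q(Q_i(\xi_i),\ell_i)\le1/2$ whenever $h_{ii}\ne0$. The Kolmogorov–Rogozin inequality with $\ell=4\delta^{1/8}$ gives the bound $C\delta^{1/8}$. This proves (14).

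Integrating (14) and passing to vectors, we obtain
$$
\mathbb E\|Q\|^{-\alpha}\le C\|\nabla^2Q\|_{HS}^{-\alpha}\tag{15}
$$
for every quadratic polynomial with values in a Euclidean space.

*Several vector variables.* Let $\Pi_j=\nabla_{j+1}^2\cdots\nabla_k^2\Pi$. This is a vector-valued polynomial in $\boldsymbol\xi_1,\dots,\boldsymbol\xi_j$, and its Hessian in $\boldsymbol\xi_j$ is $\Pi_{j-1}$. Applying (15) conditionally on $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{j-1}$ gives
$$
\mathbb E\|\Pi_j\|^{-\alpha}\le C\,\mathbb E\|\Pi_{j-1}\|^{-\alpha}.
$$
Since $\Pi_k=\Pi$ and $\|\Pi_0\|=[\Pi]$, the lemma follows. ∎
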